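# Updating on disagreement learns halfspaces under unbounded label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some noisy labels are no better than coin flips. Malach and Shalev-Shwartz proposed training two predictors and updating them only where they disagree, and asked when this converges to an optimum. We prove that their two-perceptron algorithm, with no change, learns a homogeneous halfspace under instance-dependent noise whose rate may come arbitrarily close to $1/2$. For a class of input distributions that includes all isotropic log-concave ones, it converges almost surely under a logarithmic moment condition on the noise. Under Tsybakov noise of every exponent it learns in polynomial time and linear memory, without knowing the noise parameters or the target accuracy. Earlier guarantees for gradient-type methods stopped at exponent $1/3$. The algorithm's own fluctuations are essential, since its averaged dynamics can converge to a wrong halfspace. The key step is a Kakeya-type estimate showing that uninformative decision boundaries can occur only at a small set of distances from the target.

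## 1 Introduction

Labels that are mined from side information vary greatly in quality. Malach and Shalev-Shwartz [1] label face images by guessing gender from a first name. For most names this is almost always right, and for some it is close to a coin flip. To learn from such data they maintain two predictors and use an example only if the predictors disagree on it. For the perceptron under a constant flip probability, they bound the number of updates and show that the limit can be a poor classifier. Their first open problem is to find natural distributional assumptions under which the limit is optimal.

Uneven noise looks especially dangerous for this rule. The two predictors disagree only on a thin wedge around the current decision boundary, and the wedge narrows as training proceeds. If all flip probabilities are bounded away from $1/2$, every wedge is informative. Otherwise, a set of tiny probability on which the labels are nearly random can cover almost the whole wedge. The algorithm then ignores nearly every example that could correct it.

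We show that the algorithm nevertheless succeeds. Let $p(s)$ be the probability of the instances whose flip probability exceeds $(1-s)/2$. After $T$ updates in dimension $d$, the error with respect to the *clean* labels is at most

$$\tilde O\Big(\inf_{0<s\le 1}\Big\{\,d\,p(s)+\frac1s\sqrt{\frac dT}\,\Big\}\Big).$$

The bound is for the last iterate and needs no warm start. It gives almost sure convergence far outside the usual noise models, and polynomial time under every Tsybakov condition. The same proof covers constant-step stochastic gradient descent (SGD) on the ramp loss.

The reason is geometric. Call a weight vector *bad* if the examples it is about to select often fall in the unreliable set. Hyperplanes at different angles from the target are transversal, so their thin neighborhoods barely overlap. As in the planar Kakeya problem, a small set cannot contain such neighborhoods for many different angles. Thus, for most angles, the *entire* sphere of directions at that angle from the target is free of bad vectors, and there the algorithm drifts inward. The remaining angles have small total length, and the randomness of the updates carries the algorithm across them.

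We complement the theorem with two negative results. First, if each update is replaced by its expectation, the algorithm can converge to a halfspace with error almost $1/2$, even for Gaussian inputs and Tsybakov noise. Second, the exponent of $T$ that we obtain under Tsybakov noise is exact for this algorithm.

## 2 Related Work

Three lines of work are relevant.

**Selecting examples.** Update by disagreement [1] descends from query by committee [2] and is an ingredient of later methods for deep networks, such as [3]. It is known that sampling near the decision boundary amounts to stochastic descent on a non-convex loss [4, 5].

**Bounded noise.** When all flip probabilities are bounded away from $1/2$ (Massart noise), perceptron-type updates near the boundary learn halfspaces under regular input distributions [6, 7, 8, 9]. These analyses show that the expected update points toward the target, and our Step 2 is a version of that calculation. Zhang, Liang and Charikar [10] use injected Langevin noise to escape spurious minima of the empirical zero-one loss under such noise. In our setting the traps are present in the population dynamics, and nothing is injected.

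**Unbounded noise.** The Tsybakov condition [11] with exponent $\alpha\in(0,1)$ requires $p(s)\le As^{\alpha/(1-\alpha)}$. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [12] gave the first polynomial-time algorithm. They note that the techniques for Massart noise fail in this model, and instead search for certificates of non-optimality inside an online optimization loop. Gradient-type methods have been analyzed only for large $\alpha$. The numbers of labels used to reach clean error $\varepsilon$ compare as follows.

| Algorithm | Range | Labels |
|---|---|---|
| Certificates [12] | all $\alpha$ | $(d/\varepsilon)^{O(1/\alpha)}$; also $\mathrm{poly}(d)\,\varepsilon^{-O(1/\alpha^2)}$ for log-concave inputs |
| Staged perceptron [9] | $\alpha>1/2$ | $\tilde O(d\,\varepsilon^{-(2-2\alpha)/(2\alpha-1)})$ |
| Projected SGD [13] | $\alpha>1/3$ | $\tilde O(d\,\varepsilon^{-(8-6\alpha)/(3\alpha-1)})$ |
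| Update by disagreement (this paper) | all $\alpha$ | $\tilde O(d^{2/\alpha-1}\varepsilon^{-2/\alpha})$ |

The first three algorithms set their parameters from $A$, $\alpha$ and $\varepsilon$. The last uses none of them. Its exponent of $1/\varepsilon$ improves on [9, 13] for $\alpha<(\sqrt5-1)/2$, although its dependence on $d$ is worse. It does not reach the exponent $2/\alpha-2$ of computationally inefficient active learning [14].

Our overlap count adapts Córdoba's $L^2$ argument for the Kakeya maximal function [15]. We pass from drift to tail bounds by the standard exponential supermartingale method [16]. We are not aware of an earlier use of a Kakeya estimate in the analysis of a learning algorithm.

## 3 Method

We study the algorithm of [1] with the perceptron update and batch size one.

> **Algorithm 1: Update by Disagreement [1]**
>
> **input:** linearly independent $w^{(1)},w^{(2)}\in\mathbb R^d$
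>
> **for** each fresh example $(x,\tilde y)$:
>
> &emsp; **if** $\operatorname{sign}\langle w^{(1)},x\rangle\ne\operatorname{sign}\langle w^{(2)},x\rangle$, add $\tilde yx$ to both $w^{(1)}$ and $w^{(2)}$

Put $w=(w^{(1)}+w^{(2)})/2$ and $\Delta=(w^{(1)}-w^{(2)})/2$. The vector $\Delta$ never changes. Up to events of probability zero, the algorithm performs $w\leftarrow w+\tilde yx$ exactly when $x$ belongs to

$$W(w)=\{x:\ |\langle w,x\rangle|<h(x)\},\qquad h(x)=|\langle\Delta,x\rangle| .$$

We call this the *disagreement rule* and write $K=\|\Delta\|$.

We also treat the *margin rule*, in which $h(x)=K$ is a positive constant. After dividing $w$ by $K$, this is SGD with constant step size $1/K$ on the ramp loss $-\tilde y\max(-1,\min(1,\langle w,x\rangle))$.

A vector $w$ is *admissible* if $w\notin\mathbb R\Delta$ for the disagreement rule, or $w\neq0$ for the margin rule. Throughout, $w_t$ denotes the vector after $t$ *updates*. Only the labels of those $t$ examples are ever read.

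## 4 Theoretical analysis

Let $d\ge4$, and draw instances independently from a distribution $\mathcal D$ on $\mathbb R^d$. The lower bounds in [1] show that $\mathcal D$ must be restricted. We assume that it is *$L$-regular*, in the following sense.

- Its projection onto any subspace of dimension between one and four has a density bounded by $Le^{-\|z\|/L}$.
- Its projection onto any plane has density at least $1/L$ on the disc $\|z\|\le1/L$.

This is a slightly stronger form of the "well-behaved" condition of [9, 12, 13]. Every isotropic log-concave distribution satisfies it with an absolute constant $L$ [17, 18]. So does any exponentially decaying density that is bounded below near the origin, such as a Gaussian mixture, with $L$ depending on the density. The letters $c,C$ denote positive constants that depend only on $L$ and may change from line to line.

The clean label is $y(x)=\operatorname{sign}\langle w^*,x\rangle$, where $\|w^*\|=1$. The observed label $\tilde y$ is flipped independently with an arbitrary probability $\eta(x)\le1/2$. Define

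$$m(x)=1-2\eta(x),\qquad p(s)=\mathcal D\{x:\ m(x)<s\},$$

so that $\mathbb E[\tilde y\mid x]=m(x)y(x)$. Let $\theta(w)$ be the angle between $w$ and $w^*$, and put $\theta_t=\theta(w_t)$. By regularity, the clean error of $w$ is at most $C\theta(w)$.

We ask whether the algorithm finds $w^*$, and how fast. The following theorem answers both questions.

**Theorem 1.** *There are $c_0,C>0$, depending only on $L$, such that the following holds for both rules. Let $0<K\le c_0d$ and let $w_0$ be admissible. Fix an integer $T\ge\max(1,\|w_0\|^2/d)$, numbers $s\in(0,1]$ and $\delta\in(0,1/2)$, and put $\ell=\ln(dT/\delta)$. With probability at least $1-\delta$, for all $t\in[T,2T]$,*

$$\theta_t\le C\ell^3\Big(d\,p(s)+\frac1s\sqrt{\frac dT}\Big).$$

*For the disagreement rule, the same bound holds for the two predictors $w_t\pm\Delta$.*

A typical example has norm of order $\sqrt d$, so the condition $K\le c_0d$ is mild in high dimension. Any initialization satisfies it after being scaled down.

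**Corollary 1.** *Let $0<K\le c_0d$ and let $w_0$ be admissible.*

1. *If $\mathbb E[\ln^3(1/m(x))]<\infty$, then $\theta_t\to0$ almost surely.*
2. *Suppose $p(s)\le As^{\alpha/(1-\alpha)}$ for all $s\in(0,1]$, where $A\ge1$ and $\alpha\in(0,1)$. For $T,\delta,\ell$ as in Theorem 1, with probability at least $1-\delta$,*
$$\theta_T\le C\ell^3A^{1-\alpha}\,d\,(dT)^{-\alpha/2}.$$
*Hence $T=\tilde O_\alpha(A^{2/\alpha-2}d^{2/\alpha-1}\varepsilon^{-2/\alpha})+\|w_0\|^2/d$ updates suffice for clean error $\varepsilon$.*
3. *With probability at least $1-2\delta$, Algorithm 1 makes these $T$ updates within $\frac C\delta\big(\frac1{\omega_0}+\frac{dT^2}K\big)$ examples, where $\omega_0$ is the angle between its initial vectors. Each example costs $O(d)$ operations.*

The corollary is derived in Appendix A. The proof of the theorem uses the following properties of the selected examples, which are also proved there. Let $Q_w$ be $\mathcal D$ conditioned on $W(w)$, and let $q_w=\mathbf 1_{W(w)}/\mathcal D(W(w))$ be its density with respect to $\mathcal D$.

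**Lemma 1.** *Let $w,w'$ be admissible. Then $\mathcal D(W(w))>0$, and:*

- *(a) The projection of $Q_w$ onto any subspace of $w^\perp$ of dimension one or two has density at most $C$.*
- *(b) $\mathbb E_{Q_w}e^{c|\langle v,x\rangle|}\le C$ for every unit vector $v$.*
- *(c) $\int q_wq_{w'}\,d\mathcal D\le C/\sin\angle(w,w')$.*

For $x\sim Q_w$ we record three consequences.

**(F1)** By (a), there is $c_1>0$ such that $\mathbb P(|\langle n,x\rangle|\ge c_1)\ge3/4$ for every unit $n\perp w$. Summing over a basis of $w^\perp$ gives $\mathbb E\|x\|^2\ge cd$.

**(F2)** Each of $|\langle v,x\rangle|$ for unit $v$, $h(x)/K$, and $\|x\|/\sqrt d$ exceeds $\tau$ with probability at most $Ce^{-c\tau}$. The first two follow from (b). For the third, (b) and Minkowski's inequality give $\mathbb E\|x\|^k\le(Ck\sqrt d)^k$ for $k\ge2$.

**(F3)** For every line $\Lambda$ through the origin, $\mathbb E[1/\operatorname{dist}(w\pm x,\Lambda)]\le C$. Indeed, since $d\ge4$, there is a plane orthogonal to both $w$ and $\Lambda$. The distance is at least the norm of the projection of $x$ onto this plane, and that projection has bounded density by (a).

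In particular, all iterates are admissible almost surely. Given the past, the next selected example $x_t$ has law $Q_{w_t}$. We fix $c_0\le1$ so small that $K\le c_0d$ implies $2\,\mathbb Eh(x)\le\frac12\mathbb E\|x\|^2$ under every $Q_w$.

**Proof of Theorem 1.** Let $B=\{x:m(x)<s\}$ and $p=\mathcal D(B)$. Let $M$ be a sufficiently large constant depending on $L$. The constants $c,C$ in Steps 1–5 do not depend on $M$. Set

$$\rho=\sqrt{dT},\qquad \varepsilon=M^2d\ell^2\Big(p+\frac1{s\rho}\Big),\qquad \kappa=\frac{Md\ell}{\varepsilon}.$$

If $\varepsilon>1/(M\ell)$, the theorem holds trivially with the constant $\pi M^3$. We therefore assume $\varepsilon\le1/(M\ell)$ and prove that $\theta_t\le5\varepsilon$ on $[T,2T]$. The definitions give

$$\kappa p\ell\le\frac1M,\qquad \kappa\le\frac{s\rho}{M\ell},\qquad \varepsilon\rho\ge M^2d\ell^2,\qquad T\ge M^6d\ell^6. \tag{1}$$

**Step 1: the norm is of order $\rho$.** We have

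$$\|w_{t+1}\|^2-\|w_t\|^2=\|x_t\|^2+2\tilde y_t\langle w_t,x_t\rangle,\qquad |\langle w_t,x_t\rangle|\le h(x_t).$$

By the choice of $c_0$, this increment has conditional mean in $[cd,Cd]$. Its conditional second moment is at most $Cd^2$. By (F2), except with probability $e^{-10\ell}$, we have $\|x_t\|\le C\sqrt d\,\ell$ and the increment is at most $Cd\ell^2$ in absolute value. Truncating at this level changes the mean by at most $Cde^{-5\ell}$.

Apply Azuma's inequality to the truncated increments. By (1), the resulting deviation is at most $Cd\ell^2\sqrt{T\ell}\le CdT/M^3$. Thus, with probability at least $1-\delta/3$, for all $t\le t'\le2T$,

$$\|x_t\|\le C\sqrt d\,\ell,\qquad cd(t'-t)-\frac{CdT}{M^3}\le\|w_{t'}\|^2-\|w_t\|^2\le CdT. \tag{2}$$

Since $\|w_0\|\le\rho$, there are constants $c_2,C_2$ such that (2) implies $\|w_t\|\le C_2\rho$ for $t\le2T$, and $\|w_t\|\ge c_2\rho$ for $T/4\le t\le2T$.

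Define two sets of admissible vectors:

$$G=\{w:\ c_2\rho\le\|w\|\le C_2\rho,\ \ \varepsilon\le\theta(w)\le\pi-\varepsilon\},$$

$$G^+=\{w:\ \tfrac12c_2\rho\le\|w\|\le2C_2\rho,\ \ \tfrac12\varepsilon\le\theta(w)\le\pi-\tfrac12\varepsilon\}.$$

**Step 2: the effect of one update on the angle.** Fix $w\in G^+$. Write $R=\|w\|$, $u=w/R$, $\theta=\theta(w)$, and $w^*=u\cos\theta+n\sin\theta$, where $n\perp u$ is a unit vector. For every $v\ne-w$,

$$\theta(w+v)-\theta(w)=-\frac{\langle n,v\rangle}R+e(v),\qquad |e(v)|\le\frac{9\|v\|^2}{R^2\sin\theta}\le\frac{C\|v\|^2}{\varepsilon\rho^2}. \tag{3}$$

To see this, let $r=R\sin\theta$ be the distance from $w$ to $\mathbb Rw^*$. In cylindrical coordinates around that line, $\theta(\cdot)$ has gradient $-n/R$, and its Hessian has eigenvalues $\pm1/R^2$ and $\cos\theta/(Rr)$. If $\|v\|\le r/2$, Taylor's theorem gives $|e(v)|\le2\|v\|^2/(Rr)$. If $\|v\|>r/2$, the bound $\angle(w,w+v)\le\pi\|v\|/R$ gives $|e(v)|\le(\pi+1)\|v\|/R\le9\|v\|^2/(Rr)$.

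Call $x$ *tame* for $w$ if $|\langle n,x\rangle|\le C\ell$ and $\|x\|\le C\sqrt d\,\ell$. Here $C$ is chosen so that $x\sim Q_w$ is tame with probability at least $1-e^{-10\ell}$. By (1) and (3), a tame $x$ satisfies

$$|\theta(w\pm x)-\theta(w)|\le J:=C\ell/\rho\le\varepsilon/2 .$$

In particular, a tame update from $G$ lands in $G^+$ almost surely.

Let $\xi=\theta(w+\tilde yx)-\theta(w)$, where $x\sim Q_w$. By (1), (3) and (F2), the remainder $e=e(\tilde yx)$ satisfies $\mathbb E|e|\le Cd/(\varepsilon\rho^2)$ and $\mathbb Ee^2\le C/(M^4\rho^2)$. Together with (F1) and Chebyshev's inequality, this gives

$$\mathbb E\xi^2\le C/\rho^2,\qquad \mathbb P(|\xi|\ge c/\rho)\ge1/2. \tag{4}$$

Note that (4) holds even if the labels are pure noise.

We next bound the mean of $\xi$. We always have $y\langle w^*,x\rangle\ge0$. So if $x\in W(w)$ and $y\langle n,x\rangle<0$, then $|\langle n,x\rangle|\sin\theta\le|\langle u,x\rangle|\le h(x)/R$. Hence, on $W(w)$,

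$$y\langle n,x\rangle\ge|\langle n,x\rangle|-\frac{2h(x)}{R\sin\theta}.$$

Multiply by $m(x)\in[0,1]$ and take expectations. Since $m\ge s$ outside $B$, (F1) and (F2) yield

$$\mathbb E[\tilde y\langle n,x\rangle]\ge c_1s\big(\tfrac34-Q_w(B)\big)_+-\frac{Cd}{\varepsilon\rho}.$$

Using (3) and $d/\varepsilon\le\kappa/M$, we obtain

$$\mathbb E\xi\le-\frac{cs}\rho\big(\tfrac34-Q_w(B)\big)_++\frac{C\kappa}{M\rho^2}. \tag{5}$$

**Step 3: few angles are bad.** The set $W(w)$ can be arbitrarily thin. To gain some averaging, we look one update ahead. For $w\in G$, define the function

$$k_w=\mathbb E_{x\sim Q_w}\big[\mathbf 1\{x\text{ is tame}\}\,(q_{w+x}+q_{w-x})\big].$$

Call $w\in G$ *bad* if $\int_Bk_w\,d\mathcal D\ge1/4$. Let $\Theta$ be the open $(1/\rho)$-neighborhood of $\{\theta(w):w\text{ is bad}\}$. We claim that its Lebesgue measure satisfies

$$|\Theta|\le Cp\ell. \tag{6}$$

Take $w,w'\in G$, possibly equal. Draw $x\sim Q_w$ and $x'\sim Q_{w'}$ independently. By Lemma 1(c),

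$$\int k_wk_{w'}\,d\mathcal D\le C\sum_{\sigma,\sigma'\in\{\pm1\}}\mathbb E\,\frac{\mathbf 1\{x,x'\text{ are tame}\}}{\sin\angle(v,v')},\qquad v=w+\sigma x,\quad v'=w'+\sigma'x'.$$

We bound this in two ways.

First, $\sin\angle(v,v')=\operatorname{dist}(v,\mathbb Rv')/\|v\|$, and $\|v\|\le C\rho$ when $x$ is tame. Conditioning on $x'$ and applying (F3) gives

$$\int k_wk_{w'}\,d\mathcal D\le C\rho. \tag{7}$$

Second, suppose that $\theta(w)$ and $\theta(w')$ lie on the same side of $\pi/2$ and differ by $g\ge4J$. For tame $x,x'$, the acute angles that the lines $\mathbb Rv$ and $\mathbb Rv'$ make with $\mathbb Rw^*$ differ by at least $g-2J\ge g/2$. The triangle inequality for angles between lines gives $\sin\angle(v,v')\ge g/\pi$. Therefore

$$\int k_wk_{w'}\,d\mathcal D\le C/g. \tag{8}$$

Choose a maximal $(1/\rho)$-separated set among the angles of bad vectors in $[0,\pi/2]$. Let $N$ be its size. Pick one bad vector for each chosen angle, and let $k_1,\dots,k_N$ be the corresponding functions. For fixed $i$, use (7) for the at most $8J\rho+1\le C\ell$ angles within $4J$ of the $i$-th, and use (8) for the others. This gives

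$$\sum_j\int k_ik_j\,d\mathcal D\le C\rho\ell+C\rho\sum_{1\le j\le\pi\rho}\frac1j\le C\rho\ell.$$

By Cauchy–Schwarz,

$$\frac{N^2}{16}\le\Big(\int_B\sum_ik_i\,d\mathcal D\Big)^2\le p\int\Big(\sum_ik_i\Big)^2d\mathcal D\le CpN\rho\ell .$$

So $N\le Cp\rho\ell$, and the same bound holds for $[\pi/2,\pi]$. By maximality, the intervals of length $4/\rho$ centered at the chosen angles cover $\Theta$. This proves (6).

**Step 4: a potential that bends at the bad angles.** Define $\psi$ on $[0,\pi]$ by

$$\psi(0)=0,\qquad \psi'(\theta)=1-\kappa\,|\Theta\cap[0,\theta]| .$$

By (1) and (6), $\kappa|\Theta|\le C/M\le1/2$. Thus $\psi$ is concave and $1/2\le\psi'\le1$. For $w\in G^+$, concavity and (5) give

$$\mathbb E[\psi(\theta+\xi)-\psi(\theta)]\le-\frac{cs}\rho\big(\tfrac34-Q_w(B)\big)_++\frac{C\kappa}{M\rho^2}. \tag{9}$$

If $w$ is bad, then $\psi''=-\kappa$ within distance $1/\rho$ of $\theta$. Hence

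$$\psi(\theta+\xi)-\psi(\theta)\le\psi'(\theta)\xi-\tfrac\kappa2\min(\xi^2,\rho^{-2}).$$

By (4), we may then subtract a further $c\kappa/\rho^2$ from the right side of (9).

Now condition on the past up to a time $t$ with $w_t\in G$, and let $Z_t=\psi(\theta_{t+2})-\psi(\theta_t)$. Inequality (9) applies to the first update. It also applies to the second whenever $x_t$ is tame. The event that $x_t$ is not tame adds at most $\pi e^{-10\ell}\le\kappa/(M\rho^2)$ to the mean of the second increment. There are two cases.

- If $w_t$ is bad, the first update gains $c\kappa/\rho^2$ from the curvature of $\psi$.
- If $w_t$ is not bad, then $\mathbb E[\mathbf 1\{x_t\text{ is tame}\}\,Q_{w_{t+1}}(B)]<1/4$, and therefore
$$\mathbb E\big[\mathbf 1\{x_t\text{ is tame}\}\big(\tfrac34-Q_{w_{t+1}}(B)\big)_+\big]\ge\tfrac14 .$$
The second update then gains $cs/\rho$, which is at least $c\kappa/\rho^2$ by (1).

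In both cases, for large $M$,

$$\mathbb EZ_t\le-c\kappa/\rho^2,\qquad \mathbb EZ_t^2\le C/\rho^2,$$

where the second bound follows from (4) and $e^{-10\ell}\le\rho^{-2}$.

Put $\bar Z_t=\min(Z_t,2J)$ and $\lambda=c_3\kappa$, with $c_3$ a small constant. By (1), $2\lambda J\le1$. The inequality $e^a\le1+a+a^2$, valid for $a\le1$, gives

$$\mathbb Ee^{\lambda\bar Z_t}\le e^{-c\kappa^2/\rho^2}.$$

Iterate this bound and apply Markov's inequality. For fixed $t$ and $k$, the probability that $w_t,w_{t+2},\dots,w_{t+2k-2}$ all lie in $G$ while

$$\sum_{j<k}\bar Z_{t+2j}\ge\varepsilon-ck\kappa/\rho^2$$

is at most $e^{-\lambda\varepsilon}\le e^{-10\ell}$.

Take a union bound over $t,k\le2T$. Also exclude the event that some update from $G^+$ before time $2T$ is not tame. With probability at least $1-\delta/3$, the following then holds whenever $t<t'\le2T$ and $w_t,\dots,w_{t'-1}\in G$:

$$\psi(\theta_{t'})\le\psi(\theta_t)+\varepsilon+J-c\Big\lfloor\frac{t'-t}2\Big\rfloor\frac\kappa{\rho^2}.$$

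Recall that $\psi'\ge1/2$, $0\le\psi\le\pi$, and $\rho^2/\kappa=\varepsilon T/(M\ell)$. For all such $t,t'$ we conclude that

$$\theta_{t'}\le\theta_t+3\varepsilon\qquad\text{and}\qquad t'-t\le T/4. \tag{10}$$

**Step 5: leaving $-w^*$ and staying near $w^*$.** Let $t_1=\lceil T/4\rceil$ and $t_2=\lfloor T/2\rfloor$. Suppose that (2) holds and that $\theta_t>\pi-5\varepsilon$ throughout $[t_1,t_2]$. By (2), $\|w_{t_2}\|-\|w_{t_1}\|\ge c\rho$. Therefore

$$\langle w_{t_2}-w_{t_1},w^*\rangle\le-c\rho+C\varepsilon^2\rho\le-c\rho/2 .$$

On the other hand, the increments $\tilde y_t\langle w^*,x_t\rangle$ have nonnegative conditional mean. At times when $\theta_t>\pi-5\varepsilon$ and $\|w_t\|\ge c_2\rho$, their absolute value is at most $5\varepsilon|\langle n,x_t\rangle|+h(x_t)/\|w_t\|$ for a unit vector $n$ determined by $w_t$. By (F2) and (1), this is subexponential with scale $C\varepsilon$. Apply Bernstein's martingale inequality to the increments at those times. The event we supposed has probability at most

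$$\exp\big(-c\min\{\rho^2/(T\varepsilon^2),\ \rho/\varepsilon\}\big)\le e^{-c/\varepsilon}\le\delta/3 .$$

Thus, with probability at least $1-\delta$, both (2) and (10) hold and $\theta_{t_0}\le\pi-5\varepsilon$ for some $t_0\in[t_1,t_2]$. From $t_0$ to $2T$, the norm condition in the definition of $G$ always holds.

If $\theta_{t_0}\ge\varepsilon$, then by (10) the iterate leaves $G$ within $T/4$ updates, at an angle of at most $\pi-2\varepsilon$. It must therefore leave with $\theta<\varepsilon$. So in every case the angle is below $\varepsilon$ at some time in $[t_0,T]$.

By (1) and (2), an update from an angle below $\varepsilon$ ends at an angle of at most $\varepsilon+\pi\|x_t\|/\|w_t\|\le2\varepsilon$. By (10), each later excursion into $G$ stays at angles of at most $5\varepsilon$. Hence $\theta_t\le5\varepsilon$ on $[T,2T]$.

Finally, $\angle(w_t,w_t\pm\Delta)\le\pi K/\|w_t\|\le\varepsilon$, which gives the claim for the two predictors. ∎

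At the bad angles, the progress in Step 4 came from the variance of the update. The next lemma shows that the mean alone does not suffice. It concerns the averaged dynamics

$$\dot w=\mathbb E\big[\tilde y\,x\,\mathbf 1\{x\in W(w)\}\big], \tag{11}$$

which describes the algorithm in the limit of large mini-batches and small steps. The proof is in Appendix A.

**Lemma 2.** *Let $\mathcal D$ be standard Gaussian, $K>0$, and $\phi\in(0,\pi/2)$. There are a Tsybakov noise function with $\alpha=1/5$, a vector $\Delta$ of norm $K$, and a nonempty open set of admissible initial vectors, such that every solution of (11) for the disagreement rule that starts in this set satisfies $\theta(w)\to\phi$.*

The limiting clean error $\phi/\pi$ can be arbitrarily close to $1/2$. When $K\le c_0d$, Corollary 1 shows that Algorithm 1 converges to the target almost surely on the same distribution and from the same initial vectors.

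The last lemma shows that the exponent $\alpha/2$ in Corollary 1 is the true rate of the algorithm. Its proof is also in Appendix A.

**Lemma 3.** *Let $\mathcal D$ be standard Gaussian, $\alpha\in(0,1)$, and $m(x)=\min\{1,|\langle w^*,x\rangle|^{(1-\alpha)/\alpha}\}$. This noise satisfies the Tsybakov condition with $A=1$. There is $c_\alpha>0$ such that, for $0<K\le c_0d$ and every admissible $w_0$, almost surely*

$$\limsup_{t\to\infty}\,(t/d)^{\alpha/2}\theta_t\ge c_\alpha .$$

## 5 Discussion

For regular input distributions, two perceptrons that update on disagreement converge to the optimal halfspace. This answers the first open problem of [1], under much more general noise than was considered there. The same algorithm learns in polynomial time under every Tsybakov condition, and so does constant-step SGD on the ramp loss. The traps created by such noise are real for the averaged dynamics, but they occupy too few distances from the target to hold the stochastic iterates.

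Several questions remain open. We do not know whether the moment condition in Corollary 1 can be replaced by $\eta(x)<1/2$ almost everywhere. Besicovitch sets suggest that the logarithm in (6) cannot be removed, so this would probably need a different argument. We also do not know whether the factor $d$ in front of $p(s)$ is necessary for this algorithm. Finally, our analysis covers homogeneous linear predictors trained on fresh examples. It does not cover deep networks or repeated passes over one sample.

# Supplementary Material

## A Proofs

**Proof of Lemma 1.** Let $u=w/\|w\|$, and write $x_V$ for the projection of $x$ onto a subspace $V$.

For the disagreement rule, put $\Pi=\operatorname{span}(w,\Delta)$ and $b=\angle(w+\Delta,w-\Delta)$. Then $x\in W(w)$ exactly when $x_\Pi$ lies in a double sector of opening $b$. This sector contains the line $\Pi\cap w^\perp$, apart from the origin. For the margin rule, let $\Pi$ be any plane containing $w$, and put $b=\min(1,K/\|w\|)$. In both cases,

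$$\mathcal D(W(w))\ge cb,\qquad W(w)\subseteq\{x:\ |\langle u,x\rangle|\le b(1+\|x_\Pi\|)\}, \tag{12}$$

where the first inequality uses the lower bound on planar densities.

If $b>1/2$, then $q_w\le C$, and (a) and (b) follow from regularity. Suppose $b\le1/2$. Let $V\supseteq\Pi$ have dimension at most four, and write $x_V=\tau u+z$ with $z\perp u$. On $W(w)$, (12) gives $|\tau|\le2b(1+\|z\|)$. Integrating out $\tau$, the density of $z$ under $Q_w$ is at most

$$\frac{4b(1+\|z\|)\,Le^{-\|z\|/L}}{cb}\le Ce^{-c\|z\|}.$$

For (a), let $V$ be the sum of $\Pi$ and the given subspace, and take a marginal. For (b), let $V=\Pi+\mathbb Rv$ and use $|\langle v,x\rangle|\le|\tau|+\|z\|\le1+2\|z\|$.

For (c), let $\Pi',b'$ correspond to $w'$, and put $V=\Pi+\Pi'$. Let $k\ge1$ be an integer. If $x\in W(w)\cap W(w')$ and $\|x_V\|\le k$, then $x_V$ lies in two slabs with normals $w,w'$ and half-widths $2bk,2b'k$. Their intersection with the ball of radius $k$ in $V$ has volume at most $Cbb'k^4/\sin\angle(w,w')$. Summing over the shells $k-1\le\|x_V\|\le k$,

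$$\mathcal D(W(w)\cap W(w'))\le\frac{Cbb'}{\sin\angle(w,w')}\sum_{k\ge1}k^4e^{-(k-1)/L}.$$

Divide by $\mathcal D(W(w))\,\mathcal D(W(w'))\ge cbb'$. ∎

**Proof of Corollary 1.** For part 1, the moment condition implies $p(s)=o(\ln^{-3}(1/s))$ as $s\to0$. Apply Theorem 1 with $T=2^k$, $\delta=T^{-2}$ and $s=T^{-1/4}$. The bound tends to zero as $k\to\infty$, and the Borel–Cantelli lemma gives the claim.

For part 2, take $s=(A\sqrt{dT})^{-(1-\alpha)}$. Both terms in the parentheses of Theorem 1 are then at most $A^{1-\alpha}d\,(dT)^{-\alpha/2}$.

For part 3, the wait for the next update from $w$ has mean $1/\mathcal D(W(w))\le C/b$, by (12). Moreover,

$$b\ge\sin b=\frac{2K\operatorname{dist}(w,\mathbb R\Delta)}{\|w+\Delta\|\,\|w-\Delta\|}.$$

By (F3), $\mathbb E[1/\operatorname{dist}(w_t,\mathbb R\Delta)]\le C$ for $t\ge1$. The expected total wait over the times $t<T$ with $\|w_t\|\le C_2\sqrt{dT}$ is therefore at most $C/\omega_0+CdT^2/K$. By Step 1, all times $t<T$ are of this kind with probability at least $1-\delta$. Markov's inequality finishes the proof. ∎

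**Proof of Lemma 2.** In this proof, constants may depend on $d$, $K$ and $\phi$. Choose coordinates with $w^*=e_1\cos\phi+e_2\sin\phi$, and take $\Delta=Ke_3$. Define

$$\Gamma=\{x:\ |x_2|\tan\phi<|x_1|\},\qquad m(x)=\begin{cases}1&x\in\Gamma,\\ (|x_1|/\|x\|)^4&x\notin\Gamma.\end{cases}$$

Then $p(s)\le Cs^{1/4}$, which is the Tsybakov condition with $\alpha=1/5$. On $\Gamma$ we have $\tilde y=y=\operatorname{sign}x_1$.

Write $w=re_1+v$ with $v\perp e_1$. Suppose that $r$ is large and $\|v\|\le K/2$. We make three estimates of the right side of (11).

*Points outside $\Gamma$.* On $W(w)$ we have $|x_1|/\|x\|\le2K/r$. This event has probability $O(1/r)$ and is independent of $\|x\|$. On it, $m=O(r^{-4})$ outside $\Gamma$. So these points contribute a vector of norm at most $Cr^{-5}$.

*The effect of $\Gamma$ on $r$.* It equals $\mathbb E[|x_1|\,\mathbf 1\{x\in\Gamma\cap W(w)\}]$. Consider the points of $\Gamma$ with $|x_1|<K/(4r)$, $x_3\in[1,2]$, and $\|(x_4,\dots,x_d)\|\le1/4$. For large $r$ they satisfy $|x_2|\le1/4$, so

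$$|\langle w,x\rangle|<\tfrac14K+\tfrac34Kx_3\le Kx_3 .$$

They therefore belong to $W(w)$, and integrating $|x_1|$ over them gives at least $cr^{-3}$.

*The effect of $\Gamma$ on $\langle v,\dot v\rangle$.* It equals $\mathbb E[\operatorname{sign}(x_1)\langle v,x\rangle\,\mathbf 1\{x\in\Gamma\cap W(w)\}]$. The reflection $x_1\mapsto-x_1$ preserves $\mathcal D$, $\Gamma$, $h(x)$ and $\langle v,x\rangle$. If $\operatorname{sign}(x_1)\langle v,x\rangle>0$, the reflection decreases $|\langle w,x\rangle|$. Thus each point with a positive contribution is reflected to a point of $\Gamma\cap W(w)$ with the opposite contribution. The expectation is at most zero.

Together these estimates give $\dot r\ge cr^{-3}$ and $\frac{d}{dt}\|v\|^2\le Cr^{-5}$. Hence $d\|v\|^2/dr\le Cr^{-2}$ as long as $\|v\|\le K/2$. Start from any point with $r>r_0$ and $\|v\|<K/4$. For large $r_0$, the quantity $\|v\|^2$ increases by at most $C/r_0<K^2/16$, so $\|v\|<K/2$ forever. Since $\dot r\ge cr^{-3}$, we have $r\to\infty$. The direction of $w$ tends to $e_1$, which is at angle $\phi$ from $w^*$. ∎

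**Proof of Lemma 3.** The Tsybakov condition follows from $\mathbb P(|\langle w^*,x\rangle|<\tau)\le\tau$. By Step 1, the increments of $\|w_t\|^2$ have conditional mean at least $cd$ and bounded conditional variance. The martingale strong law gives $\|w_t\|\ge c\sqrt{dt}$ for all large $t$, almost surely.

Put $\zeta_t=\theta_t+K/\|w_t\|$. On $W(w_t)$ we have $|\langle w^*,x\rangle|\le\theta_t|\langle n,x\rangle|+h(x)/\|w_t\|$, with $n$ as in Step 2. By (F2), the increment $\tilde y_t\langle w^*,x_t\rangle$ has conditional mean at most $C_\alpha\zeta_t^{1/\alpha}$ and conditional variance at most $C\zeta_t^2$.

Fix $\beta>0$, and consider the event that $\theta_t\le\beta(d/t)^{\alpha/2}$ for all large $t$. Since $\alpha<1$, on this event $\zeta_t\le2\beta(d/t)^{\alpha/2}$ eventually. The conditional means up to time $t$ then sum to at most $C_\alpha\beta^{1/\alpha}\sqrt{dt}+O(1)$. Also $\sum_t\zeta_t^2/t<\infty$, so the martingale part is $o(\sqrt t)$, by martingale convergence and Kronecker's lemma. Hence, almost surely on this event, for all large $t$,

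$$\tfrac12c\sqrt{dt}\le\|w_t\|\cos\theta_t=\langle w_t,w^*\rangle\le C_\alpha\beta^{1/\alpha}\sqrt{dt}+o(\sqrt t).$$

This is impossible when $\beta$ is a sufficiently small constant $c_\alpha$. For that $\beta$, the event has probability zero. ∎
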